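# The Sharp $\ell^p$ Eigengap of a Graph Laplacian on Its Invariant Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the eigenvalues of a graph Laplacian $L$ on an invariant subspace are at least $\lambda$, then $\|Lx\|_2\ge\lambda\|x\|_2$ on that subspace. In their analysis of spectral clustering, Boedihardjo, Deng and Strohmer showed that this survives in $\ell^\infty$ with a loss of order $\ln n$, where $n$ is the number of vertices. We ask what is lost in $\ell^p$. We prove that for every $1\le p\le\infty$ the worst-case loss has exact order
$$(\ln n)^{\frac2\pi\arcsin|1-2/p|}.$$
The main work is the construction of weighted graphs that attain this order. For $1<p<\infty$ we also bound the loss independently of $n$, in terms of the number of eigenvalues below $\lambda$. By duality, we obtain the sharp order in $n$ for $\ell^p$ approximation by the Laplacian eigenmap.

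## 1 Introduction

Let $G$ be an undirected graph on $n$ vertices with a non-negative weight matrix $W$, degree matrix $D$ and Laplacian $L=D-W$. Spectral methods represent $G$ by its Laplacian eigenmap $U\in\mathbb R^{n\times k}$, whose columns are orthonormal eigenvectors for the $k$ smallest eigenvalues of $L$. The complement $\mathcal M=(\operatorname{ran}U)^\perp$ is discarded because it contains no slowly varying vector:
$$\|Lx\|_2\ge\lambda_{k+1}(L)\,\|x\|_2\qquad(x\in\mathcal M).\tag{1.1}$$

Errors concentrated on a few vertices are better measured in other norms. Call a matrix $B$ *dominant* if it is self-adjoint and $B_{ii}\ge\sum_{j\ne i}|B_{ij}|$ for all $i$. Boedihardjo, Deng and Strohmer [1, Theorem 2.6] proved that for every dominant $n\times n$ matrix, $n\ge3$, and every invariant subspace $\mathcal M$,
$$\|Bx\|_\infty\ge\frac{\lambda_{\min}(B|_{\mathcal M})}{2\ln n}\,\|x\|_\infty\qquad(x\in\mathcal M).\tag{1.2}$$
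They also showed that the logarithm is needed.

The subspace in (1.2) is arbitrary, and its eigenvalues need not be separated from the rest of the spectrum. This suggests the question studied here: *how much of (1.1) survives in $\ell^p$ on an arbitrary invariant subspace?* The Riesz–Thorin theorem does not answer it, because interpolation does not pass to subspaces. The answer is a loss of order $(\ln n)^\beta$, where
$$\theta=\arcsin\Big|1-\frac2p\Big|,\qquad\beta=\frac{2\theta}{\pi}.\tag{1.3}$$
In $\ell^4$, for example, the loss has order $(\ln n)^{1/3}$.

### 1.1 Related work

For $\mathcal M=\mathbf 1^\perp$ and $1<p<\infty$, the loss is bounded by a constant depending on $p$. See Heilman, Mossel and Oleszkiewicz [5, Theorem 1.18], who treat general reversible Markov chains.

Higher spectral subspaces have been studied mostly on the Hamming cube and in Gauss space, under the name of tail spaces. Mendel and Naor [9] asked whether the loss on the cube is bounded. They obtained partial estimates from analyticity of the heat semigroup and harmonic measure, building on ideas of Pisier. Eskenazis and Ivanisvili [2] gave explicit estimates on the cube that involve the angle in (1.3). The proof of our Theorem 2.1 adapts this method to resolvents.

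Heilman and Ivanisvili [4] recently answered the question on the cube negatively for $1<p<2$, so an unbounded loss was known in that range. We know of no earlier determination of the worst-case order for any $p\notin\{1,2,\infty\}$, and of no earlier proof that the loss is unbounded for $2<p<\infty$.

The angle $\theta$ comes from the numerical range bound of Liskevich and Perelmuter [7], extended to non-positive semigroups by Kriegler [6]. Our construction uses two further classical ideas. Biased walks, such as the radial walk on a tree, have non-real $L^p$ eigenvalues. Toeplitz operators on heavily weighted Bergman spaces are close to multiplication operators, as in Berezin quantization.

### 1.2 Notation

We write $\|\cdot\|_p$ for the complex $\ell^p$ or $L^p$ norm and for the induced operator norm. Inner products are linear in the first argument. Eigenvalues are listed in increasing order. The numbers $\theta$ and $\beta$ are given by (1.3), and they are unchanged when $p$ is replaced by its conjugate $p'$. We put $\Sigma=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$. Positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $p$ and may change from line to line.

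## 2 Main results

### 2.1 Two $\ell^p$ bounds on invariant subspaces

In this subsection $B$ is a dominant $n\times n$ matrix, $\mathcal M\ne\{0\}$ is an invariant subspace, and $\lambda=\lambda_{\min}(B|_{\mathcal M})$. All proofs are in Section 4.

**Theorem 2.1.** *If $n\ge3$ and $1\le p\le\infty$, then for all $x\in\mathcal M$,*
$$\|Bx\|_p\ge\frac{\lambda\,\|x\|_p}{32(\ln n)^\beta}.$$

In clustering, the number of retained eigenvectors is often fixed while $n$ grows. Away from the endpoints, $n$ can then be removed from the bound.

**Theorem 2.2.** *Let $1<p<\infty$ and $k\ge1$. If $B$ has at most $k$ eigenvalues below $\lambda$, counted with multiplicity, then for all $x\in\mathcal M$,*
$$\|Bx\|_p\ge\frac{\lambda\,\|x\|_p}{C\,k^\beta\ln^{1+\beta}(2k)}.$$

### 2.2 Graphs that attain the bound

Our main result is that Theorem 2.1 is optimal up to a constant for every $p$, already for graph Laplacians.

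**Theorem 2.3.** *Let $1\le p\le\infty$. For every $n\ge3$ there are a connected weighted graph on $n$ vertices, an index $1\le k<n$ and a non-zero real vector $x$ with $U^Tx=0$ such that*
$$\|Lx\|_p\le C\,\frac{\lambda_{k+1}(L)\,\|x\|_p}{(\ln n)^\beta}.$$

The idea is to build a graph on $e^{O(N)}$ vertices with eigenvalues near $j^\beta$ for $N<j\le2N$. Apart from a negligible piece, the eigenvectors are the values at $\zeta=j$ of a holomorphic vector-valued function of $\zeta$. A suitable combination of them is then a contour integral. Moving the contour towards the imaginary axis shows that, in $\ell^p$, this combination behaves as if its eigenvalues were of order $1$. The map $\zeta\mapsto\zeta^\beta$ sends the right half-plane onto the interior of $\Sigma$, and biased walks supply exactly these directions.

### 2.3 Approximation by the Laplacian eigenmap

The dual form of these results is a Jackson inequality for arbitrary graphs.

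**Corollary 2.4.** *Let $n\ge3$, $1\le p\le\infty$ and $\lambda_{k+1}(L)>0$. Every vector $y$ satisfies*
$$\min_{a}\|y-Ua\|_p\le32(\ln n)^\beta\,\frac{\|Ly\|_p}{\lambda_{k+1}(L)}.$$
*Among bounds valid for all graphs and all $k$, the order $(\ln n)^\beta$ is best possible. If $1<p<\infty$, the factor $32(\ln n)^\beta$ may be replaced by $Ck^\beta\ln^{1+\beta}(2k)$.*

## 3 Discussions

- **Interpolation predicts the wrong exponent.** Formal interpolation between (1.1) and (1.2) suggests the exponent $|1-2/p|$. The true exponent is strictly smaller for every $p\notin\{1,2,\infty\}$.

- **Cluster indicators.** Suppose that in some partition each vertex sends weight at most $d$ outside its own part. The Laplacian of the crossing edges has norm at most $2d$ on every $\ell^p$, so each part $S$ satisfies $\|L\mathbf 1_S\|_p\le2d\|\mathbf 1_S\|_p$. For $1<p<\infty$, the relative $\ell^p$ distance from $\mathbf 1_S$ to $\operatorname{ran}U$ is therefore at most $Ck^\beta\ln^{1+\beta}(2k)\,d/\lambda_{k+1}(L)$. This requires no assumption on the sizes of the parts or on their internal connectivity.

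- **Heat smoothing.** An estimate $\|e^{-tL}x\|_p\le Ce^{-c\lambda t}\|x\|_p$ on $\mathcal M$ would give a bounded loss after integration in $t$. By Theorem 2.3 it fails for general reversible chains whenever $p\ne2$. This does not decide the question on the cube for $p>2$.

Two matters are not settled here. Theorem 2.3 shows that Theorem 2.2 needs some dependence on $k$, but we do not know the optimal one. Also, our extremal graphs are weighted, and we do not know the order for unweighted graphs of bounded degree.

## 4 Proofs

### 4.1 Proofs for Section 2.1

Let $1<p<\infty$. Define $\Psi(a)=|a|^{p-2}a$ and $\Theta(a)=|a|^{p/2-1}a$, applied to vectors entrywise. The first lemma is known (see [6, 7]), and we include its short proof.

**Lemma 4.1.** *If $B$ is dominant, then*
$$\langle Bx,\Psi(x)\rangle\in\Sigma,\qquad\operatorname{Re}\langle Bx,\Psi(x)\rangle\ge c\,\langle B\Theta(x),\Theta(x)\rangle.$$
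*Moreover, $\|(B-z)x\|_p\ge\operatorname{dist}(z,\Sigma)\|x\|_p$ for all $z\in\mathbb C$.*

*Proof.* Write $B_{ij}=-\omega_{ij}|B_{ij}|$ with $|\omega_{ij}|=1$, and put $b_i=B_{ii}-\sum_{j\ne i}|B_{ij}|\ge0$. Then
$$\langle Bx,y\rangle=\sum_ib_ix_i\bar y_i+\sum_{i<j}|B_{ij}|(x_i-\omega_{ij}x_j)\overline{(y_i-\omega_{ij}y_j)}.$$
Both $\Psi$ and $\Theta$ commute with rotations, so it suffices to consider two scalars $a,b$. Differentiating $\Psi$ along $a_t=b+t(a-b)$ gives
$$(a-b)\overline{(\Psi(a)-\Psi(b))}=\frac p2|a-b|^2\int_0^1|a_t|^{p-2}\Big(1+\big(1-\tfrac2p\big)e^{i\vartheta_t}\Big)dt$$
for some real $\vartheta_t$. The integrand lies in the convex cone $\Sigma$. The real part of the right side is at least $c|a-b|^2\int_0^1|a_t|^{p-2}dt$, which is at least $c|\Theta(a)-\Theta(b)|^2$ by Cauchy–Schwarz. For the last claim, pair $(B-z)x$ with $\Psi(x)$ and use Hölder's inequality. ∎

Write $R(z)=((B-z)|_{\mathcal M})^{-1}$.

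**Lemma 4.2.** *Let $p\ne2$, $r>0$ and $A\ge1$. If $R(z)$ exists and $\|R(z)\|_p\le e^{A/2}/r$ for $|z|\le r$, then $\|R(0)\|_p\le16A^\beta/r$.*

*Proof.* Put $\epsilon=rA^{-\beta}/4$. The function $V(z)=\ln(\epsilon\sin\theta\,\|R(z)\|_p)$ is subharmonic and at most $A/2$ in the disc $|z|\le r$. Points outside the interior of $\Sigma-\epsilon$ have distance at least $\epsilon\sin\theta$ from $\Sigma$. By Lemma 4.1, $V\le0$ at those points.

The map $\xi=(2(z+\epsilon)/r)^{1/\beta}$ sends the sector $\{|\arg(z+\epsilon)|<\theta,\ |z+\epsilon|<r/2\}$ onto the right half of the unit disc. The harmonic measure of the semicircle at $\xi$ is
$$\frac2\pi\arctan\frac{2\operatorname{Re}\xi}{1-|\xi|^2}\le\frac4\pi|\xi|.$$
Points of the sector with $|z|=\epsilon$ have $|\xi|\le1/A$. Hence $V\le2/\pi<\ln2$ on the whole circle $|z|=\epsilon$.

Using this bound for $|\phi|\le2\theta$ and Lemma 4.1 for $2\theta<|\phi|\le\pi$, we get
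$$\|R(\epsilon e^{i\phi})\|_p\le\frac2{\epsilon\sin(|\phi|/2)}.$$
The mean of $-\ln\sin(|\phi|/2)$ is $\ln2$, so the sub-mean-value inequality gives $\|R(0)\|_p\le4/\epsilon$. ∎

Both theorems are trivial if $\lambda=0$ or $p=2$, so we exclude these cases.

**Proof of Theorem 2.1.** For $|z|\le\lambda/2$ we have $\|R(z)\|_p\le\sqrt n\,\|R(z)\|_2\le2\sqrt n/\lambda$. Apply Lemma 4.2 with $r=\lambda/2$ and $A=\ln n$. The cases $p=1,\infty$ follow by continuity in $p$. ∎

**Proof of Theorem 2.2.** Scale so that $\lambda=1$. Let $\mathbb B$ be the $\ell^p$ unit ball of $\mathcal M$, and let $T=\epsilon R(-\epsilon)$ with $0<\epsilon\le1/4$. Then $\|T\|_p\le1$, and $T$ has spectral radius at most $1/4$.

We first cover $T\mathbb B$. If $y\in T\mathbb B$, then $\|y\|_p\le1$ and $\|By\|_p\le2\epsilon$, so $\langle B\Theta(y),\Theta(y)\rangle\le C\epsilon$ by Lemma 4.1. The eigenvectors with eigenvalues below $1$ span a space of dimension at most $k$, and $\Theta(y)$ lies within $\ell^2$ distance $\sqrt{C\epsilon}$ of its unit ball. Thus $\Theta(T\mathbb B)$ splits into at most $(9/\epsilon)^k$ sets of $\ell^2$ diameter $O(\sqrt\epsilon)$.

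On the unit ball, the Mazur map satisfies the standard estimate
$$\|y-y'\|_p\le C\|\Theta(y)-\Theta(y')\|_2^{\min(1,2/p)}.$$
We can therefore fix $\epsilon$ and an integer $\kappa$, depending only on $p$, such that $2^{\kappa k}$ translates of $\frac12\mathbb B$ cover $T\mathbb B$. By induction, for $Q=T^j$, the set $Q\mathbb B$ is covered by $2^{\kappa kj}$ translates of $2^{-j}\mathbb B$.

Next we approximate $Q$ by an operator of low rank. Put $m=\kappa kj+1$. There is a subspace $\mathcal W\subset\mathcal M$ of dimension less than $m$ that is within distance $m2^{-j}$ of every point of $Q\mathbb B$. Otherwise we could choose $y_1,\dots,y_m\in Q\mathbb B$, each farther than $m2^{-j}$ from the span of its predecessors. The $2^m$ points $\frac1m\sum\pm y_i$ of $Q\mathbb B$ would then be more than $2\cdot2^{-j}$ apart, contradicting the covering bound.

By Auerbach's lemma there is a projection $\Pi$ of $\mathcal M$ onto $\mathcal W$ of norm at most $m-1$. So $S=(I-\Pi)Q$ has norm at most $m^22^{-j}$. Choose $j=O(\ln(2k))$ such that this is at most $1/8$.

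For $|w|<4$ we can now write
$$I-wQ=(I-G(w))(I-wS),\qquad G(w)=w\,\Pi Q\,(I-wS)^{-1}.$$
Here $\|G(w)\|_p\le9$ and $\operatorname{ran}G(w)\subset\mathcal W$. The holomorphic function $\Delta(w)=\det((I-G(w))|_{\mathcal W})$ has no zeros in this disc, because $I-wQ$ is invertible. Also $\Delta(0)=1$ and $|\Delta|\le10^m$. Harnack's inequality gives $|\Delta(w)|\ge10^{-2m}$ for $|w|\le2$.

By Cayley–Hamilton, the inverse of $(I-G)|_{\mathcal W}$ has norm at most $20^m/|\Delta|$. Since $(I-G)^{-1}=I+((I-G)|_{\mathcal W})^{-1}G$, we obtain $\|(I-wQ)^{-1}\|_p\le e^{Cm}$ for $|w|\le2$.

Finally let $r=\epsilon/(2j)$, $|z|\le r$ and $\zeta=1+z/\epsilon$. Then $|\zeta|^j\le2$, and
$$R(z)=\epsilon^{-1}T\sum_{i=0}^{j-1}(\zeta T)^i\,(I-\zeta^jQ)^{-1}$$
has norm at most $e^{Cm}/r$. Lemma 4.2 gives $\|R(0)\|_p\le Cjm^\beta$, as claimed. ∎

### 4.2 Proofs for Section 2.2

Until the proof of Theorem 2.3, assume $1<p<\infty$ and $p\ne2$, so that $0<\theta<\pi/2$.

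We first work on $\sigma$-finite measure spaces. Every operator $F$ below is a finite block matrix whose blocks are sums of multiplication operators and integral operators. Let $s_F(w)$ be its absolute row sum at $w$. This is the sum of the moduli of the multipliers and the $L^1$ norms of the kernels in that row. The quantity
$$\|F\|_*=\max\{\sup s_F,\ \sup s_{F^*}\}$$
is submultiplicative, and by Schur's test it bounds the norm of $F$ on every $L^q$. A self-adjoint operator is *dominant* if it equals $D+F$, where $D$ is multiplication by a bounded function with $D\ge s_F$. On a finite set this is diagonal dominance by rows.

Let $N\ge2$ and $K\ge4$ be integers, where $K$ will depend only on $p$. For $0<\eta\le1$, let
$$\Omega=\Omega(\eta)=\{w:\ 0<|w|<6N,\ |\arg w|<\pi/2-\eta\}.$$
Let $\psi$ map $\Omega$ conformally onto the unit disc with $\psi(N)=0$. Let $\rho=|\psi'|/(1-|\psi|^2)$ be the hyperbolic density and $d$ the associated distance. By the theorems of Schwarz and Koebe, $\rho$ increases when the domain shrinks, and
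$$\tfrac14\le\rho(w)\operatorname{dist}(w,\partial\Omega)\le1.$$
With $dA$ denoting area measure, define
$$d\nu=\frac{2K-1}\pi\rho^2\,dA,\qquad\omega=\Big(\frac{1-|\psi|^2}{\psi'}\Big)^K,\qquad v_\zeta(w)=\frac{\psi'(\zeta)^K(1-|\psi(w)|^2)^K}{(1-\psi(\zeta)\overline{\psi(w)})^{2K}}.$$
Then $v_\zeta(w)$ is holomorphic in $\zeta$, and
$$|\omega|=\rho^{-K},\qquad|v_\zeta(w)|=\rho(\zeta)^K\cosh^{-2K}d(\zeta,w).\tag{4.1}$$

The weighted Bergman formula on the disc [3, Chapter 1] states that
$$g(a)=\frac{2K-1}\pi\int_{|\xi|<1} g(\xi)\,\frac{(1-|\xi|^2)^{2K-2}}{(1-a\bar\xi)^{2K}}\,dA(\xi)$$
for holomorphic $g$ integrable against $(1-|\xi|^2)^{2K-2}$. Transplanting it by $\psi$ gives
$$f(\zeta)=\int_\Omega f\,\omega\,v_\zeta\,d\nu\quad\text{whenever $f$ is holomorphic and $f\omega$ is bounded.}\tag{4.2}$$

**Lemma 4.3.** *Let $Z(w)=w^\beta$.*

*(a) For $1\le q\le\infty$, we have $\|v_\zeta\|_{L^q(\nu)}\le3\rho(\zeta)^K$.*

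*(b) There is an integral operator $E$ with $(Z+E)v_\zeta=\zeta^\beta v_\zeta$ for all $\zeta\in\Omega$ and*
$$s_E(w)=s_{E^*}(w)\le\tau_K\operatorname{dist}(Z(w),\partial Z(\Omega)).$$
*Here $\tau_K$ depends only on $K$ and tends to $0$ as $K\to\infty$.*

*(c) If $\tilde\Omega\subset\Omega$ is a second domain of this form, with functions $\tilde v_\zeta$, there is an operator $X$ with $\|X\|_*\le3$ and $X\tilde v_\zeta=v_\zeta$ for all $\zeta\in\tilde\Omega$.*

*Proof.* By conformal invariance,
$$\int\cosh^{-2K}d(\zeta,w)\,d\nu(w)=\frac{2K-1}{K-1}\le3.\tag{4.3}$$
With (4.1), this gives (a).

For (b), take the kernel $E(w,w')=(Z(w')-Z(w))\,\omega(w')\,v_{w'}(w)$. The eigenvalue equation is (4.2) for $f(\zeta)=(\zeta^\beta-Z(w))v_\zeta(w)$. The modulus of the kernel is $|Z(w')-Z(w)|\cosh^{-2K}d(w,w')$, which is symmetric. Integrating Koebe's bound along curves in $Z(\Omega)$ gives
$$|Z(w')-Z(w)|\le(e^{4d(w,w')}-1)\operatorname{dist}(Z(w),\partial Z(\Omega)).$$
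So we may take
$$\tau_K=\int(e^{4d}-1)\cosh^{-2K}d\;d\nu\le32(2K-1)\int_0^1r^2(1-r^2)^{K-4}dr=O(K^{-1/2}).$$

For (c), take $X(w,w')=\tilde\omega(w')v_{w'}(w)$ and apply (4.2) on $\tilde\Omega$ to $f(\zeta)=v_\zeta(w)$. We have $|X(w,w')|=(\rho/\tilde\rho)^K(w')\cosh^{-2K}d(w,w')$. Since $\rho\le\tilde\rho$ and $d\tilde\nu=(\tilde\rho/\rho)^2d\nu$, (4.3) bounds both the row and the column integrals by $3$. ∎

The next lemma supplies the combination of high frequencies that will be slowly varying.

**Lemma 4.4.** *For large $N$ there are coefficients $c_j$, $N<j\le2N$, with $\sum|c_j|\le8^N$, such that on every $\Omega(\eta)$,*
$$\Big\|\sum_jc_jv_j\Big\|_p\ge c,\qquad\Big\|\sum_jc_jj^\beta v_j\Big\|_p\le Ce^{\eta^2N}.$$

*Proof.* Let $\Phi(\zeta)=\prod_{j=N+1}^{2N}(1-\zeta/j)^{-1}$, and let $c_j$ be the residue of $\zeta^{-3}\Phi(\zeta)$ at $j$. Then $|c_j|=j^{-3}N\binom{2N}N\binom{N-1}{2N-j}$, so $\sum|c_j|\le8^N$.

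By the residue theorem,
$$\sum_jc_jj^\beta v_j=\frac1{2\pi i}\oint\zeta^{\beta-3}\Phi(\zeta)\,v_\zeta\,d\zeta,$$
where the contour bounds $\{1+re^{i\vartheta}:0\le r\le5N,\ |\vartheta|\le\pi/2-\eta\}$. It stays at distance at least $1/2$ from $\partial\Omega$, so $\|v_\zeta\|_p\le C$ on it. On its arc, $|\Phi|\le1$. On its two segments, $|j-\zeta|\ge(j-1)\cos\eta$, so $|\Phi|\le2(\cos\eta)^{-N}\le2e^{\eta^2N}$. Since $\oint|\zeta|^{\beta-3}|d\zeta|\le C$, the upper bound follows.

For the lower bound, let $f(w)=(1+w)^{-2K}$. Comparison with the half-plane gives $\rho(w)\ge1/(2\operatorname{Re}w)$. Hence $f\omega$ has norm at most $C$ in $L^\infty(\nu)$ and $L^1(\nu)$, and so in $L^{p'}(\nu)$. By (4.2),
$$\Big|\sum_jc_jf(j)\Big|\le C\Big\|\sum_jc_jv_j\Big\|_p.$$
On the line $\operatorname{Re}\zeta=1$ we have $|\Phi|\le2$, and $\Phi(\zeta)\to2^\zeta$ as $N\to\infty$. The residue theorem and dominated convergence give
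$$-\sum_jc_jf(j)\longrightarrow\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{2^\zeta\,d\zeta}{\zeta^3(1+\zeta)^{2K}}.$$
By Laplace inversion, the limit is the value at $\ln2$ of the convolution of $t^2/2$ and $t^{2K-1}e^{-t}/(2K-1)!$ on $[0,\infty)$. It is therefore positive. ∎

The operator $Z+E$ is not self-adjoint. We now reproduce its action inside a dominant operator.

**Lemma 4.5.** *For every large $N$ of the form $16^{m+1}$, there are a dominant operator $B$ on a finite measure space and a vector $y\ne0$ such that:*

1. *the space has at most $e^{CN}$ points, their masses lie in $[e^{-CN},e^{CN}]$, and $\|B\|_*\le CN^3$;*
2. *$y$ is a combination of eigenvectors of $B$ with eigenvalues at least $N^\beta$;*
3. *$\|By\|_p\le C\|y\|_p$.*

*Proof.* Fix positive integers $h,K,H$, depending only on $p$, with
$$\sinh\big(\tfrac h2\sin\tfrac{3\theta}4\big)\ge2,\qquad\tau_K\le\tfrac12e^{-h/2},\qquad H\theta\cos\theta\ge66.$$

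*Step 1: levels and stages.* Put $\eta_i=4^{i-m-1}$, so that $\eta_0=N^{-1/2}$, $\eta_m=1/4$ and $\eta_{m+1}=1$. For $0\le i\le m$ let
$$\phi_i=\theta(1-\eta_i),\qquad\gamma_i=\tfrac12\big(\sin\phi_i-\sqrt{-1}\,\cos\phi_i\big).$$
Let $a_0=0$ and $a_{i+1}=a_i+H\sqrt{\eta_i}\,N^2$. *Stage $i$* consists of the integer *levels* $a_i<t\le a_{i+1}$. There are $\ell=a_{m+1}\le HN^2$ levels in all.

Let $\sigma=\operatorname{sign}(p-2)$ and give level $t$ the mass $\mu_t=e^{\sigma t/N}$. Then $\mu_t^{1/p-1/2}=e^{-t\sin\theta/(2N)}$. For $t$ in stage $i$, define
$$G_t=\Gamma_i\,\Big|\sinh\frac{\gamma_i(t-a_i)}N\Big|,\qquad g_t=\mu_t^{-1/2}G_t,$$
where
$$\Gamma_0=1,\qquad\Gamma_{i+1}=N^{10}\,\Gamma_i\,e^{(a_{i+1}-a_i)\sin\phi_i/(2N)}.$$

Write $t^+=t+hN$, and put $q_t=G_t/G_{t^+}$ when $t^+\le\ell$. Every stage is longer than $hN$, so $t^+$ lies in the stage of $t$ or in the next one. For $\operatorname{Re}z>0$ we have $\sinh\operatorname{Re}z\le|\sinh z|\le\cosh\operatorname{Re}z$. Hence in stage $i$,
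$$\frac{c\,\Gamma_i}N\le G_t\le N^{-10}\Gamma_{i+1},\qquad q_t\le\begin{cases}1/2&\text{if $t^+$ is in stage $i$,}\\CN^{-9}&\text{if $t^+$ is in stage $i+1$.}\end{cases}\tag{4.4}$$

In stage $i$ we also have $\mu_t^{1/p}g_t\le\epsilon_i$, where $\epsilon_i=\Gamma_ie^{-a_i\sin\theta/(2N)}$. Since $\sin\theta-\sin\phi_i\ge\eta_i\theta\cos\theta$,
$$\epsilon_{i+1}\le N^{10}\epsilon_i\exp(-33\eta_i^{3/2}N).$$
Now $\epsilon_0=1$, $\eta_i^{3/2}N\ge N^{1/4}$ and $32\eta_i^{3/2}\ge4\eta_{i+1}^2$. So for large $N$,
$$\epsilon_i\le N^{-3}e^{-4\eta_i^2N}\qquad(1\le i\le m+1).\tag{4.5}$$
Thus later stages are large in $L^2$ and small in $L^p$.

*Step 2: a biased walk on each stage.* On the levels of stage $i$, consider the operator that sends $f$ to
$$N^2\Big(2\cosh\big(\tfrac1{2N}\big)f_t-e^{\sigma/(2N)}f_{t+1}-e^{-\sigma/(2N)}f_{t-1}\Big),$$
with terms outside the stage omitted. It is dominant on $L^2(\mu)$. Except at the last level, the vector $f_t=\mu_t^{-1/2}\sinh(\gamma_i(t-a_i)/N)$ satisfies the eigenvalue equation with eigenvalue
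$$\alpha_i=2N^2\Big(\cosh\frac1{2N}-\cosh\frac{\gamma_i}N\Big)=\frac{\cos\phi_i}2\,e^{\sqrt{-1}\,\phi_i}+O(N^{-2}).$$
Conjugating by the diagonal unitary $f/|f|$ gives a dominant matrix $A_i$ with $(A_ig)_t=\alpha_ig_t$, up to an extra term $O(N^2)g_t$ at the last level. Since $g$ is real, the entrywise conjugate $\bar A_i$ has the same property with $\bar\alpha_i$.

Let $\Omega_i$ be the domain $\Omega(\eta)$ of half-angle $(\arg\alpha_i)/\beta$. Its parameter is $\eta=\frac\pi2\eta_i+O(N^{-2})\in[\eta_i,2\eta_i]$, so $\Omega_0\supset\dots\supset\Omega_m$. On $\Omega_i$ write
$$Z=\alpha_iZ_++\bar\alpha_iZ_-+Z_0,\qquad Z_\pm=\frac{\max(\pm\operatorname{Im}Z,0)}{\operatorname{Im}\alpha_i}.$$
All three functions are non-negative and $O(N)$, and
$$Z_0=|Z|\,\frac{\sin(\arg\alpha_i-|\arg Z|)}{\sin(\arg\alpha_i)}\ge\operatorname{dist}(Z,\partial Z(\Omega_i)).$$

At each level $t$ of stage $i$, place a copy of $\Omega_i$ with measure $\mu_t\nu$. On the disjoint union of these copies, define
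$$\mathcal B_0=\bigoplus_i\big(A_i\otimes Z_++\bar A_i\otimes Z_-+I\otimes Z_0\big).$$
Then $\mathcal B_0-Z_0$ is dominant. For $N<j\le2N$, let $u_j$ be the function equal to $g_tv_j$ at level $t$, with $v_j$ taken on the domain of that level. By Lemma 4.3(b),
$$(\mathcal B_0u_j-j^\beta u_j)_t=D_t(u_j)_t,$$
where $D_t$ does not depend on $j$. It equals $-E$, except at the last level of a stage, where a multiplier of size $O(N^3)$ is added.

*Step 3: moving the error to the last levels.* Let $X_t=I$ if $t$ and $t^+$ are in the same stage. Otherwise let $X_t$ be the operator of Lemma 4.3(c). In both cases,
$$(u_j)_t=e^{\sigma h/2}q_tX_t(u_j)_{t^+}.\tag{4.6}$$
Taking adjoints with respect to the measures $\nu$, define
$$F_t=D_t\quad(t\le hN),\qquad F_{t^+}=D_{t^+}-q_t^2X_t^*F_t^*X_t.$$
Let $\mathcal C$ be the operator whose only non-zero blocks are
$$\mathcal C_{t,t^+}=-e^{\sigma h/2}q_tF_tX_t,\qquad\mathcal C_{t^+,t}=-e^{-\sigma h/2}q_tX_t^*F_t^*.$$
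It is self-adjoint because $\mu_{t^+}=e^{\sigma h}\mu_t$. Put $\mathcal B=\mathcal B_0+\mathcal C$. By (4.6), the block $\mathcal C_{t^+,t}$ changes the error operator at level $t^+$ from $D_{t^+}$ to $F_{t^+}$, and the block $\mathcal C_{t,t^+}$ cancels the error $F_t$ at level $t$. Therefore
$$(\mathcal Bu_j-j^\beta u_j)_t=\begin{cases}0&t\le\ell-hN,\\F_t(u_j)_t&t>\ell-hN.\end{cases}\tag{4.7}$$

By (4.4), $q_t^2\|X_t\|_*^2\le1/4$, so $\|F_t\|_*\le CN^3$ for all $t$. We claim that if $t$ is not the last level of a stage, then
$$s_{F_t},\ s_{F_t^*}\le2\tau_K(1+Z_0).$$
At such levels, $D_t$ and $D_t^*$ have row sums at most $\tau_KZ_0$. In a step from $t$ to $t^+$ inside a stage, $t$ is not a last level, so by induction the correction adds at most $\frac12\tau_K(1+Z_0)$. In a step between stages it adds $O(N^{-15})$. This proves the claim.

It follows that a block of $\mathcal C$ inside a stage has row sums at most $e^{h/2}\tau_K(1+Z_0)\le\frac12(1+Z_0)$. A block between stages has row sums $O(N^{-6})$. Each row meets at most two blocks, so $s_{\mathcal C}\le1+Z_0$. Hence $\mathcal B+I$ is dominant, and $\|\mathcal B\|_*\le CN^3$.

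*Step 4: passing to a finite space.* On $[N,2N]$ we have $\rho\le2/N$, so $|\psi(j)|\le\tanh2$ and $|\psi'(j)|\le1$. As a function of $\xi=\psi(w)$, each $v_j$ is therefore $C$-Lipschitz and bounded by $C(1-|\xi|)^K$.

Let $\delta=e^{-C_1N}$. At each level, take as cells the squares of a grid of side $\delta^2$ that lie in $\{|\xi|\le1-\delta\}$. Let $P$ be the orthogonal projection that averages over each cell and vanishes off the cells. It is a contraction on every $L^q$. The cells at one level have total $\nu$-measure $O(1/\delta)$, so $Pv_j-v_j$ is $O(\delta)$ in $L^1(\nu)$ and $L^\infty(\nu)$. All the numbers $\mu_t^{\pm1}$ and $g_t$ are at most $e^{CN}$. Thus
$$\|Pu_j-u_j\|_q\le e^{(C-C_1)N}\qquad(1\le q\le\infty),\tag{4.8}$$
with $C$ independent of $C_1$. We fix $C_1$ large, depending only on $p$.

Let $Y$ be the measure space of cells. It has $e^{O(N)}$ points, whose masses and inverse masses are at most $e^{O(N)}$. Let $B_1=P\mathcal BP$, acting on $L^2(Y)$. For any $F$ we have $s_{PFP}\le Ps_F$, so $B_1+I$ is dominant.

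Define $J:\mathbb C^N\to L^2(Y)$ by $Je_j=Pu_j$, and put
$$\Lambda=\operatorname{diag}(j^\beta),\qquad\mathcal R=B_1J-J\Lambda,\qquad\Gamma=\Gamma_{m+1}.$$
Then $\mathcal Re_j=P(\mathcal Bu_j-j^\beta u_j)+P\mathcal B(Pu_j-u_j)$. On the last $hN$ levels, $\mu_t$ is comparable to $\mu_\ell$. So (4.4), (4.7) and (4.8) give
$$\|\mathcal Re_j\|_\infty\le CN^{-7}\Gamma\mu_\ell^{-1/2},\qquad\|\mathcal Re_j\|_1\le CN^{-6}\Gamma\mu_\ell^{1/2},\qquad\|J\|_2^2\le CN^{-17}\Gamma^2.\tag{4.9}$$

*Step 5: making the eigenvectors exact.* Let $S=(I-\Gamma^{-2}J^*J)^{1/2}$, so that $\|S^{\pm1}-I\|_2=O(N^{-17})$. On $L^2(Y)\oplus\mathbb C^N$, define the self-adjoint operator
$$B_2=\begin{pmatrix}B_1&Q\\Q^*&\Lambda'\end{pmatrix},$$
where
$$Q=-\Gamma^{-1}\mathcal RS^{-1},\qquad\Lambda'=S^{-1}\big(\Lambda+\Gamma^{-2}(J^*B_1J-J^*J\Lambda-\Lambda J^*J)\big)S^{-1}.$$
Direct multiplication gives
$$B_2\begin{pmatrix}J\\\Gamma S\end{pmatrix}=\begin{pmatrix}J\\\Gamma S\end{pmatrix}\Lambda.\tag{4.10}$$

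Regard $\mathbb C^N$ as the $L^2$ space of $N$ new points of mass $\mu_\ell$, identifying a vector $a$ with the function $\mu_\ell^{-1/2}a$. The row sums of the two off-diagonal blocks are then at most
$$CN\mu_\ell^{1/2}\Gamma^{-1}\max_j\|\mathcal Re_j\|_\infty\quad\text{and}\quad C\mu_\ell^{-1/2}\Gamma^{-1}\max_j\|\mathcal Re_j\|_1.$$
Both are $O(N^{-6})$ by (4.9). Also $\|\Lambda'-\Lambda\|_2=O(N^{-14})$. Hence $B=B_2+2I$ is dominant and satisfies (1).

Let $\mathbf c=(c_j)$ be as in Lemma 4.4, and put $y=(J\mathbf c,\ \Gamma S\mathbf c)$. Then (2) follows from (4.10).

To prove (3), let $b=(\sum_{t\le a_1}\mu_tg_t^p)^{1/p}$. The term $t=N$ shows that $b\ge c$. Lemma 4.4 on stage $0$, together with (4.8) and $\sum|c_j|\le8^N$, gives $\|y\|_p\ge cb$.

It remains to estimate $B_2y=(J\Lambda\mathbf c,\ \Gamma S\Lambda\mathbf c)$ in $L^p$. By Lemma 4.4 and (4.5):

- stage $0$ contributes at most $Cbe^{4\eta_0^2N}=Ce^4b$;
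- each of the $O(\ln N)$ later stages contributes at most $C\ell\,\epsilon_ie^{4\eta_i^2N}\le C/N$;
- the new points contribute $\epsilon_{m+1}\|S\Lambda\mathbf c\|_p\le Ce^{-4N}8^N$.

Thus $\|B_2y\|_p\le Cb\le C\|y\|_p$, which proves (3). ∎

**Proof of Theorem 2.3.** If $p=2$ or $n$ is bounded, a non-constant eigenvector of the complete graph suffices. So let $p\neq2$ and let $n$ be large.

It is enough to find a weighted graph on at most $n$ vertices and a complex vector $x\ne0$ such that $\|Lx\|_p\le C\|x\|_p$ and $x$ is a combination of eigenvectors with eigenvalues at least $c(\ln n)^\beta$. Indeed, add isolated vertices to reach $n$, and then add weight $1/n$ to every pair. This connects the graph and adds $I$ to $L$ on $\mathbf 1^\perp$, which contains $x$. Replace $x$ by its real or imaginary part, whichever has larger norm. Finally let $k$ be the number of eigenvalues below $c(\ln n)^\beta$.

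Suppose first that $1<p<\infty$, and take $B,y$ from Lemma 4.5. Multiply all masses by a common factor $e^{O(N)}$ so that each mass $\mu_a$ is at least $N^4$, and put $n_a=\lceil\mu_a\rceil$. Multiplication by $\sqrt{\mu_a/n_a}$ is unitary onto the space with masses $n_a$. It carries $B,y$ to $\tilde B,\tilde y$, changing matrix entries and $L^p$ norms by factors $1+O(N^{-4})$.

Let $M=N^2$ and $\chi=e^{2\pi i/M}$. Any $z\in\mathbb C$ is a non-negative combination of two adjacent powers of $\chi$, with coefficient sum at most $|z|/\cos(\pi/M)$. For $a\ne b$, use this to write
$$-\tilde B_{ab}/n_b=\sum_{l\in\mathbb Z_M}w_{ab}(l)\chi^l.$$
Since $n_a\tilde B_{ab}=n_b\overline{\tilde B_{ba}}$, we can arrange that $w_{ba}(l)=w_{ab}(-l)$. Dominance of $B$ and the bound $\|B\|_*\le CN^3$ give
$$\kappa_a:=\tilde B_{aa}+1-\sum_{b\ne a}n_b\sum_lw_{ab}(l)\ge1-O(1/N)>0.$$

Form a graph with vertices $(a,r,l)$, where $1\le r\le n_a$ and $l\in\mathbb Z_M$. For $a\ne b$, join $(a,r,l)$ to $(b,r',l')$ with weight $w_{ab}(l'-l)$. For $l\ne l'$, join $(a,r,l)$ to $(a,r,l')$ with weight $\kappa_a/M$. Writing $\hat f(a,r,l)=f_a\chi^l$, we have
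$$L\hat f=\widehat{(\tilde B+I)f},\qquad\|\hat f\|_p=M^{1/p}\|f\|_p.$$
So the lift $x$ of $\tilde y$ satisfies $\|Lx\|_p\le C\|x\|_p$ and involves only eigenvalues at least $N^\beta$. The graph has at most $e^{C_2N}$ vertices. The largest admissible $N$ with $e^{C_2N}\le n$ satisfies $N\ge\ln n/(16C_2)$, which finishes this case.

For $p=\infty$ we use the example of [1, Example 2.8]. A $5$-regular Ramanujan graph on $n_0$ vertices has $\lambda_2(L)\ge1$ and a non-zero $x\perp\mathbf 1$ with $\|Lx\|_\infty\le36\|x\|_\infty/\ln n_0$. Such graphs exist for every $n_0=10\cdot2^j$ by [8]. Take the largest such $n_0\le n$ and multiply the weights by $\ln n$.

The same graph works for $p=1$. Choose $i$ with $|x_i|=\|x\|_\infty$, and let $x'\perp\mathbf 1$ solve $Lx'=e_i-\mathbf 1/n_0$. Then $\|Lx'\|_1\le2$ and
$$\|x\|_\infty=|\langle Lx,x'\rangle|\le\|Lx\|_\infty\|x'\|_1.$$
Hence $\|Lx'\|_1\le C\|x'\|_1$. ∎

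### 4.3 Proof for Section 2.3

**Proof of Corollary 2.4.** The matrix $L$ maps $\mathcal M=(\operatorname{ran}U)^\perp$ onto itself. By Hahn–Banach,
$$\min_a\|y-Ua\|_p=\max_{0\ne x\in\mathcal M}\frac{|\langle y,Lx\rangle|}{\|Lx\|_{p'}}=\max_{0\ne x\in\mathcal M}\frac{|\langle Ly,x\rangle|}{\|Lx\|_{p'}}.$$
The two upper bounds follow from Theorems 2.1 and 2.2 with exponent $p'$.

For sharpness, take the graph, the index $k$ and the vector $x$ from Theorem 2.3 with exponent $p'$. Choose $f$ with $\|f\|_p=1$ and $\langle f,x\rangle=\|x\|_{p'}$. The graph is connected, so there is a vector $y$ such that $Ly$ equals $f$ minus its mean. Then $\|Ly\|_p\le2$, and $\langle Ly,x\rangle=\|x\|_{p'}$ because $x\perp\mathbf 1$. The maximum above is therefore at least $c(\ln n)^\beta\|Ly\|_p/\lambda_{k+1}(L)$. ∎
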